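# Stabilization of 2D-Systems by Periodic Static Output Feedback, with Application to Finite-Region Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent work on the finite-region stabilization of 2D-systems uses memoryless gains $K(h,k)$ that vary over the grid, and gives sufficient conditions for their existence. We determine what such gains can achieve for Roesser plants with constant coefficients, under a generic nondegeneracy assumption. A periodic static *output* feedback stabilizes such a plant if and only if the two Popov–Belevitch–Hautus (PBH) matrices have full rank on the closed unit bidisc. This is the classical condition for stabilization by a dynamic compensator, and the result covers plants with one input and one output. A generic plant with at least two inputs and two outputs can be made deadbeat. Under the same assumption, we find the exact threshold for the rate at which the trajectory domain can shrink on all finite regions, the overshoot being left free. Finally, for plants with periodic coefficients, finite-region stabilizability by state feedback with one bound for all regions is undecidable. The sizes of the periods and of the gains are not estimated.

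## I. Introduction

Finite-time stability requires the state of a system to remain in a given domain over a bounded interval. For linear 1D-systems, its analysis and the design of state feedback reduce without loss to linear matrix inequalities (LMIs) [2]. Liang, Cosentino, Merola, Romano and Amato [1] study the corresponding notion for the 2D model of Roesser [3], called finite-region stability (FRS). Their controllers are memoryless, their gains depend on both coordinates, and their examples use exponentially shrinking trajectory domains. Their conditions are only sufficient. This leaves open which plants can be stabilized by such gains, and at which rate.

For compensators with memory, the answer is classical. A 2D-system can be stabilized by dynamic output feedback exactly when its PBH matrices have full rank on the closed unit bidisc [4]–[6]. Constant gains are much weaker, even when the whole local state is measured. Deciding whether a constant stabilizing output gain exists is NP-hard already in one dimension [11], [12].

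The power of time-varying memoryless output feedback for 1D-systems is the subject of Brockett's stabilization problem [7]. Its discrete-time version is treated in [8]–[10], which are the closest predecessors of this work. From Artstein and Weiss [10] we take the idea of annihilating a basis of states one vector at a time. The conditions in Lemma 1 below are analogues of their condition $c\,\mathrm{adj}(A)\,b\neq0$.

Two difficulties arise in dimension two. First, the global state has infinite dimension, and every vector not yet treated spreads over the grid. Second, a generic single-input single-output plant has isolated uncontrollable and unobservable modes. No feedback removes them, and different modes may be stable only along different directions.

Our main contribution is a solution of the 2D Brockett problem for nondegenerate plants: periodic static output feedback stabilizes whenever dynamic output feedback does. To the best of our knowledge, no such equivalence has been published. We also characterize deadbeat stabilization and obtain the threshold rate for finite-region stabilization. A last result shows that no exact test for stabilizability on all regions exists in the class of space-varying plants considered in [1].

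Section II states the problem and develops the tools. Section III proves the main result and compares it with earlier conditions. Section IV treats finite-region stabilization, and Section V concludes.

**Notation.** A *cell* is a point $c=(h,k)\in\mathbb Z^2$. Its *time* is $|c|=h+k$ and its *position* is $h$. We write $e_1=(1,0)$, $e_2=(0,1)$ and $\mathbf 1=(1,1)$. A row has constant $k$ and a column has constant $h$.

Signals vanish at all sufficiently early times, and are identified with series $\sum_c x(c)z^c$, where $z^c=z_1^hz_2^k$. A *source* is a finitely supported signal $g$, and $\operatorname{cone}(g)=\operatorname{supp}g+\mathbb N_0^2$.

A *lower set* is a set $\Lambda$ of cells whose times are bounded above and such that $\Lambda-\mathbb N_0^2\subseteq\Lambda$. We put $\Lambda^j=\Lambda+j\mathbf 1$ and $\Lambda(a,b)=\{h<a,\ k<b\}$. "Generic" means outside a proper algebraic subset.

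## II. Preliminary Definitions and Results

### A. The Stabilization Problem

Consider the real Roesser system and the feedback law

$$
\begin{pmatrix}x_1(h+1,k)\\ x_2(h,k+1)\end{pmatrix}=Ax(h,k)+Bu(h,k),\qquad y=Cx,\qquad u(h,k)=K(h,k)\,y(h,k). \tag{1}
$$

Here $x_i\in\mathbb R^{n_i}$ with $n_i\ge1$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. The blocks $A_{ij},B_i,C_i$ follow the partition of $x$. With $Z=\operatorname{diag}(z_1I_{n_1},z_2I_{n_2})$, the plant reads

$$(I-ZA)x=ZBu+g,$$

where the source $g$ contains the boundary data. Its transfer matrix is $G=C(I-ZA)^{-1}ZB$.

**Definition 1.** A gain $K$ *has rate* $\theta$ if there is a constant $\beta$ such that the closed-loop response to any source supported at a single cell $c_0$ satisfies
$$\|x(c)\|\le \beta\,\theta^{|c|-|c_0|}\|g(c_0)\|.$$
It is *stabilizing* if it has a rate $\theta<1$. It is *deadbeat* if these responses vanish whenever $|c|-|c_0|$ exceeds a fixed number. It is *periodic* if it is periodic in both $h$ and $k$.

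**Definition 2.** Let $\rho>0$ and $0<\gamma<1$. A gain *attains* $(\rho,\gamma)$ on the region $[0,N_1]\times[0,N_2]$ if

$$\sum_{k=0}^{N_2}\rho^{-2k}\|x_1(0,k)\|^2+\sum_{h=0}^{N_1}\rho^{-2h}\|x_2(h,0)\|^2\le1$$

implies $\gamma\rho^{-2(h+k)}\|x(h,k)\|^2<1$ throughout the region.

This is FRS in the sense of [1, Definition 1], with exponential weights. For $C=I$, finding such a gain is [1, Problem 2]. By the Cauchy–Schwarz inequality, a gain with a rate $\theta<\rho$ attains $(\rho,\gamma)$ on every region, for one value of $\gamma$.

A point $\zeta\in\mathbb C^2$ is *singular* if one of the PBH matrices

$$\begin{pmatrix}I-ZA& ZB\end{pmatrix},\qquad \begin{pmatrix}I-ZA\\ C\end{pmatrix}$$

has rank less than $n_1+n_2$ at $z=\zeta$. Define

$$\rho_*=\sup_{\zeta\ \text{singular}}\ \frac1{\max(|\zeta_1|,|\zeta_2|)}, \tag{2}$$

with $\rho_*=0$ if there are no singular points.

**Definition 3.** A *pulse* is a pair of polynomial signals $(y_*,u_*)$ such that $y_*=Gu_*$, $y_*(e_1)\ne0$, $y_*(e_2)\neq0$, and $y_*(c)\ne0$ at every cell $c\neq0$ where $u_*(c)\neq0$.

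**Assumption 1.** No singular point lies on the axes $z_1z_2=0$, and a pulse exists.

**Lemma 1.** Assumption 1 holds if the 1D triples $(A_{ii},B_i,C_i)$, $i=1,2$, are controllable and observable, and none of the matrices

$$C_1B_1,\quad C_2B_2,\quad C_1\operatorname{adj}(A_{11})B_1,\quad C_2\operatorname{adj}(A_{22})B_2,\quad C\operatorname{adj}(A)B \tag{3}$$

is zero. In particular, it holds for generic $(A,B,C)$, and for generic $(A,B)$ when $C=I$.

*Proof.* On the axes, the rank conditions reduce to the 1D PBH tests.

Let $d=\det(I-ZA)$. Both $d$ and $dG$ have degree at most $n_i$ in $z_i$. Up to sign, the matrices (3) are the coefficients of $dG$ at $e_1$, $e_2$, $(n_1,0)$, $(0,n_2)$ and $(n_1,n_2)$. Choose a vector $b$ outside their kernels, and a generic scalar polynomial $f$ supported on $[0,n_1]\times[0,n_2]$. Then $u_*=dfb$ and $y_*=Gu_*$ are supported in $[0,2n_1]\times[0,2n_2]$. Moreover, $y_*$ is nonzero at every cell of this box except the origin. ∎

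### B. An Obstruction

The following lemma does not need Assumption 1.

**Lemma 2.** Let $\rho<\rho_*$ and fix $\gamma$. On all sufficiently large square regions, no gain attains $(\rho,\gamma)$.

*Proof.* Multiplying all signals by $\rho^{-|c|}$ replaces $(A,B)$ by $(A/\rho,B/\rho)$, and each singular point $\zeta$ by $\rho\zeta$. We may therefore take $\rho=1$ and a singular point with $|\zeta_1|,|\zeta_2|<1$. The bound in Definition 2 extends to complex data.

Suppose that $v^T$ annihilates the first PBH matrix at $\zeta$. Take boundary data supported at the origin, with $v^Tx(0,0)\neq0$. For any input, $\sum_{|c|=t}\zeta^cv^Tx(c)$ is independent of $t$. Hence $\max_{|c|=t}\|x(c)\|$ has an exponentially growing lower bound.

Suppose instead that the second PBH matrix annihilates $v\neq0$. If $\zeta_1\zeta_2\ne0$, then $x(c)=\zeta^{-c}v$ has zero output, so it is a trajectory for every gain. The ratio of $\|x(t,t)\|$ to the norm of its boundary data on $[0,t]^2$ tends to infinity. If $\zeta_2=0$, the datum $x(0,0)=v$ gives $x(h,0)=\zeta_1^{-h}v$ for every gain. The case $\zeta_1=0$ is symmetric. ∎

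### C. An Input–Output Model and Its Conserved Quantities

We pass to a model in which uncontrollable and unobservable modes can be handled together.

**Lemma 3.** There are real polynomial matrices $D,N$ with $G=D^{-1}N$, $D(0)=I$ and $N(0)=0$, such that $H=(D\ \ {-N})$ loses row rank at only finitely many points. All these points are singular.

*Proof.* Every rational matrix in two variables has a left fraction for which the maximal minors of $H$ have no common factor [13], [14]. These minors have finitely many common zeros.

Let $\zeta$ be nonsingular, and let $F$ be the value of $I-ZA$ there. Then $C$ is injective on $\ker F$, and $ZB$ maps onto $\operatorname{coker}F$. Choose a complex matrix $K_0$ for which $ZBK_0C$ induces an isomorphism between these spaces. After scaling $K_0$ down, $F-ZBK_0C$ is invertible. Thus
$$G_0=C(I-ZA-ZBK_0C)^{-1}ZB$$
is holomorphic near $\zeta$, and

$$H=(D-NK_0)\begin{pmatrix}I+G_0K_0& -G_0\end{pmatrix}.$$

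A polynomial in two variables has no isolated zero. If $\det(D-NK_0)$ vanished at $\zeta$, then $H$ would lose rank at infinitely many points. So $D-NK_0$ is invertible at $\zeta$, and $H(\zeta)$ has full rank.

At $\zeta=0$ we may take $K_0=0$. Hence $D(0)$ is invertible and can be normalized to $I$. Finally, $N(0)=G(0)=0$. ∎

For the rest of Section II, Assumption 1 holds and we work with

$$Dy=Nu+g,\qquad\text{that is,}\qquad Hw=g,\quad w=(y,u). \tag{4}$$

Sources now take values in $\mathbb R^p$. Equation (4) determines $y(c)$ from $g(c)$ and the values of $w$ at preceding cells.

The points where $H$ loses rank are finite in number and lie off the axes. The Nullstellensatz and Cramer's rule therefore give real polynomials $q_1(z_1)$, $q_2(z_2)$ and polynomial matrices $W_1,W_2$ with

$$HW_i=q_iI,\qquad q_i(0)=1. \tag{5}$$

Let $\nu\ge1$ bound the degree, in each variable, of $H$, $q_i$, $W_i$ and a fixed pulse. We expand $1/q_i$ as a power series. Then $W_1g/q_1$ solves (4) and is supported in $\operatorname{supp}g+\mathbb N_0\times[0,\nu]$. It carries the source along rows, and $W_2g/q_2$ carries it along columns.

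Let $w$ solve (4) and be supported in $\operatorname{cone}(g)$, as every closed-loop response is. Its *remainder* after a lower set $\Lambda$ is the source

$$g_\Lambda=g-H(1_\Lambda w)=H(1_{\Lambda^c}w). \tag{6}$$

The remainder vanishes on $\Lambda$, depends only on $g$ and the inputs in $\Lambda$, and generates the rest of the trajectory. If $g$ is supported in $\Lambda$, then $g_\Lambda$ is supported in $\Lambda^\nu\setminus\Lambda$.

Let $\mathcal L=\mathbb R[z_1^{\pm1},z_2^{\pm1}]$ and $M=\mathcal L^p/H\mathcal L^{p+m}$. We call the class $[g]\in M$ the *charge* of $g$, and say that $g$ is *neutral* if $[g]=0$. By (6), every remainder of $g$ has charge $[g]$, whatever the gain.

**Lemma 4.**

1. The dimension $\kappa=\dim M$ is finite. Each charge has a representative supported in any given box $c+[0,\nu)^2$.
2. There is $r_0$ such that every neutral source $g$ supported in $c+[0,\nu)^2$ equals $Hw$, with $w$ supported in $\operatorname{cone}(g)\cap\Lambda(c)^{r_0}$.
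3. If the closed unit bidisc contains no singular point, then $M$ has complementary projections $\Pi_1,\Pi_2$, commuting with multiplication by $z_1$ and $z_2$, such that $z_i^{-\ell}\Pi_i\to0$ as $\ell\to\infty$.

*Proof.* Both $q_1$ and $q_2$ annihilate $M$. This gives 1).

For 2), let $g=Hw_0\neq0$, with $w_0$ a Laurent polynomial. For every $j$, the Nullstellensatz gives polynomials with $q_1f_1+q_2f_2+(z_1z_2)^jf_3=1$. Then
$$w=W_1f_1g+W_2f_2g+(z_1z_2)^jf_3w_0$$
solves $Hw=g$. For large $j$ it is supported in $\operatorname{cone}(g)$. The box has finitely many subsets. For each subset, apply this construction to a basis of the neutral sources supported in it. This gives a uniform $r_0$.

For 3), a joint eigenvalue $\zeta$ of $z_1,z_2$ on $M$ has an eigenfunctional $[g]\mapsto v^Tg(\zeta)$, with $v^TH(\zeta)=0$. Hence $\zeta$ is singular, so $|\zeta_1|>1$ or $|\zeta_2|>1$. Let $\Pi_1$ be the spectral projection of $z_1$ for $|\zeta_1|>1$, and let $\Pi_2=I-\Pi_1$. ∎

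### D. Steering by Static Gains

A static gain cannot produce an input at a cell where the output is zero. The pulse removes this difficulty.

**Lemma 5.** Let $\Lambda$ be a lower set, $g$ a source, and $u$ an input supported in $P=\operatorname{cone}(g)\cap\Lambda$. There is a gain supported in $\operatorname{cone}(g)\cap\Lambda^\nu$ whose closed-loop response to $g$ agrees, outside $\Lambda^\nu$, with the response to $(g,u)$.

*Proof.* The set $P$ is finite. Add $\sum_{c\in P}\alpha_cz^c(y_*,u_*)$ to the trajectory. This changes nothing outside $\Lambda^\nu$. For generic coefficients $\alpha_c$, the new output is nonzero on $P+\operatorname{supp}y_*$. The new input is supported in $P\cup(P+\operatorname{supp}y_*)$.

A nonminimal point of $P$, in the componentwise order, belongs to $P+\{e_1,e_2\}$. At a minimal point, $y(c)=g(c)\ne0$. Thus $y(c)\neq0$ wherever $u(c)\neq0$. Set $K(c)=u(c)y(c)^T/\|y(c)\|^2$ at those cells, and $K(c)=0$ elsewhere. ∎

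**Lemma 6.** There is an integer $r\geq1$ with the following property. Let $\Lambda=\bigcup_i\Lambda(c_i)$ be a lower set, and let $g$ be a source supported in $\Lambda^\nu\setminus\Lambda$. The gain on $\operatorname{cone}(g)\cap\Lambda^r$ can be chosen so that, whatever the gain elsewhere, the response to $g$ is supported in

$$\Lambda^r\cup\bigcup_i(c_i+\mathbb N_0^2).$$

If there is only one corner $c_i$ and $g$ is neutral, the response can be confined to $\Lambda^r$.

*Proof.* Assign each point of $\operatorname{supp}g$ to a corner $c_i=(a,b)$ for which it lies in $\Lambda(c_i)^\nu$. The point then satisfies $b\le k<b+\nu$ or $a\le h<a+\nu$.

Let $g'$ be the part of $g$ assigned to $c_i$ that is of the first kind, and put $f=1_{\{h<a\}}(g'/q_1)$. By (5), $g'-HW_1f$ is supported in $c_i+[0,\nu)^2$. Treat the remaining points with $q_2$ and $W_2$. We obtain

$$g=Hw+\sum_i g_i .$$

Here $w$ is supported in $\operatorname{cone}(g)\cap\Lambda^{2\nu}$, and $g_i$ in $\operatorname{cone}(g)\cap(c_i+[0,\nu)^2)$. In the neutral case with one corner, Lemma 4 absorbs $g_i$ into $Hw$.

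Apply Lemma 5 to the input of $w$, and take $r=\max(2\nu,r_0)+\nu$. With zero gain outside $\Lambda^r$, the response has the stated support. By (6), its remainder after $\Lambda^r$ is supported in $\bigcup_i(c_i+\mathbb N_0^2)$, and is zero in the neutral case. This remainder does not depend on the gain outside $\Lambda^r$, which proves the claim. ∎

A *state at time $t$* is a source supported at times in $[t,t+2\nu)$. It evolves to the state at a later time $t'$ by taking its remainder after $\{|c|<t'\}$.

A state at time $t$ is *carried by* $[a,b]$ if its support also satisfies $h\ge a$ and $k\geq t-b$. After $s$ steps it is carried by $[a,b+s]$. The states carried by an interval $I$ form a space of dimension at most $n_0|I|$, where $n_0=4\nu^2p$.

A response *visits* a cell if $y\ne0$ there. Changing the gain at unvisited cells does not change the response. Gains designed for several groups of states can therefore be combined, provided that different groups visit different cells.

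**Lemma 7.** Let $\mathcal X$ be a space of states at time $t$, carried by $[a,b]$, with $\dim\mathcal X\le d$. Put

$$\lambda=b-a+2\nu+r(d+2\kappa),\qquad \omega=2\kappa r+1 .$$

For every $\tau\ge2\lambda$, there is a gain acting for $\tau$ steps that maps all neutral members of $\mathcal X$ to zero, and maps $\mathcal X$ into states carried by one interval of $\omega$ positions. We may also impose either of the following conditions on the visited positions and on the final interval:

- *hold:* they lie in $[a,a+\lambda]$;
- *run:* at step $s$, they lie in $[b+s-\lambda,\,b+s]$.

In both cases the final interval lies in $[a,b+\tau]$.

*Proof.* Choose $\alpha,\beta\ge\lambda-\kappa r$ with $\alpha+\beta=\tau+b-a$. Put $c_*=(a+\alpha,\,t-b+\beta)$, so that $|c_*|=t+\tau$. The set $\Lambda=\Lambda(c_*-dr\mathbf 1)$ contains the supports of all members of $\mathcal X$. Set the gain to zero on $\Lambda$.

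Take $d$ vectors spanning $\mathcal X$, all neutral except for at most the last $\kappa$. For $j=1,\dots,d$, apply Lemma 6 to the remainder of the $j$th vector after $\Lambda^{(j-1)r}$. This fixes the gain in the layer $\Lambda^{jr}\setminus\Lambda^{(j-1)r}$. Unassigned values are set to zero.

We may order the spanning vectors so that those that are not neutral have independent charges. Every neutral response is then supported in $\Lambda(c_*)$. Every other response is supported in
$$\Lambda(c_*)\cup(c_*-\kappa r\mathbf 1+\mathbb N_0^2).$$
By (6), this proves the assertions on the final states. Up to time $|c_*|$, all visited cells are componentwise at most $c_*+\kappa r\mathbf 1$. Take $\alpha=\lambda-\kappa r$ to hold, and $\beta=\lambda-\kappa r$ to run. ∎

We call this operation *focusing*. Its cost is linear in the width and in the dimension, whereas the final width $\omega$ depends on neither.

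## III. A Necessary and Sufficient Condition for Static Output Stabilization

**Theorem 1.** Under Assumption 1, the following statements are equivalent.

1. System (1) has a periodic stabilizing gain.
2. System (1) has a stabilizing gain.
3. The closed unit bidisc contains no singular point.

*Proof.* Clearly 1) implies 2). A stabilizing gain attains some $(\rho,\gamma)$ with $\rho<1$ on every region. Lemma 2 then gives $\rho_*<1$, so 2) implies 3).

Assume 3). We first gather all states of (4) into narrow, widely spaced intervals. We then separate the two kinds of charge, and move each kind in the direction in which it decays. Finally we return to (1).

**Part a: gathering.** We prove the following claim.

*There are arbitrarily large $\ell$ for which a gain, periodic in position and acting for finitely many steps, maps every state at time $0$ to a sum of states carried by the intervals $I+i\ell$, $i\in\mathbb Z$, where $|I|=\omega$.*

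Put $\varepsilon=1/(24r(1+rn_0))$. Suppose that the images of all initial states lie in the span of a family consisting of $d_1$ states and their translates by multiples of $(\ell_1,-\ell_1)$. We say that this family has *density* $\delta=d_1/\ell_1$. At time $0$ there is such a family with $\ell_1=1$.

Let $\ell$ be a large multiple of $\ell_1$. Cut every member of the family into pieces, according to the blocks of positions $[i\ell,(i+1)\ell)$. The pieces in block $i$ span a space $\mathcal X_i$. These spaces are translates of one another, and have dimension $d_0\le\delta\ell+O(1)$ as $\ell\to\infty$.

If $d_0\le\varepsilon\ell$, we have a family of density at most $\varepsilon$. Otherwise, $\mathcal X_0$ contains a neutral subspace of dimension $d=\lfloor\varepsilon\ell\rfloor-\kappa$. Focus this subspace and its translates in the spaces $\mathcal X_{3i}$, holding each one. These operations can be combined, because $\lambda<3\ell$ for large $\ell$. The images of all the $\mathcal X_i$ are now spanned by a family of density

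$$\frac{3d_0-d}{3\ell}\le\delta-\frac\varepsilon4 .$$

After finitely many repetitions, the density is at most $\varepsilon$.

Reset the time to $0$, and cut again with $\ell$ so large that $d_0\le2\varepsilon\ell$. Define

$$c_i=\big((i+1)\ell+2\nu,\ -i\ell+2\nu\big),\qquad \Lambda=\bigcup_i\Lambda(c_i),\qquad \bar r=3d_0r .$$

The members of $\mathcal X_i$ are supported in $\Lambda(c_i)$, and their responses lie in
$$Q_i=\{h\ge i\ell,\ k>-(i+1)\ell\}.$$
For large $\ell$ we have $2\nu+\bar r\le\ell$. Then $Q_i$ meets $\Lambda(c_j)^{\bar r}$ only if $|i-j|\le1$. Thus $Q_i$ and $Q_{i'}$ have no common cell in $\Lambda^{\bar r}$ when $|i-i'|\ge3$.

Set the gain to zero on $\Lambda$, and divide $\Lambda^{\bar r}\setminus\Lambda$ into $3d_0$ successive layers of thickness $r$. Assign one layer to each pair consisting of a basis vector of $\mathcal X_0$ and a residue class modulo $3$. In that layer, apply Lemma 6 to the remainders of the translates of this vector in the blocks of this class. The required gains occupy disjoint sets of cells, and can be chosen as translates of one another.

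Outside $\Lambda^{\bar r}$, every response now lies in $\bigcup_i(c_i+\mathbb N_0^2)$. At time $|c_0|+2\bar r$, the states are therefore carried by intervals of $2\bar r+1$ positions, with spacing $\ell$.

Finally, focus and hold the space of all states carried by each of these intervals. This is possible because
$$\lambda\le12\varepsilon r(1+rn_0)\ell+O(1)=\ell/2+O(1).$$
The claim follows.

**Part b: separating the charges.** Let $\mathcal W$ be the space of states at time $0$ carried by $[0,\omega)$, and let $T:\mathcal W\to M$ be the charge map.

A *$\Delta$-configuration* is a gain, acting for finitely many steps, that maps each $v\in\mathcal W$ to $\sum_{i=1}^s\Psi_iv$, where the linear maps $\Psi_i$ have these properties:

- The states $\Psi_iv$ are carried by an interval $I_i$ of $\omega$ positions. The intervals are ordered from left to right, with gaps of at least $\Delta$.
- The map $T_iv=[\Psi_iv]$ satisfies $\ker T_i=\ker\Psi_i$.

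We call $\Psi_i\mathcal W$ a *packet*, and $(T_1,\dots,T_s)$ the *list* of the configuration. Zero entries may be omitted. We prove the following claim.

*For every $\Delta$, there is a $\Delta$-configuration with list $(\Pi_2T,\Pi_1T)$.*

Focusing $\mathcal W$ gives the list $(T)$, for every $\Delta$. We use two moves. For large $\Delta$, each move reduces $\Delta$ by at most a constant depending only on the plant.

During a move, the packets to the left of the active ones hold, and those to the right run. Let $\lambda_0$ be the value of $\lambda$ in Lemma 7 for $\omega$ positions and $d=\dim\mathcal W$. States carried by $[a,b]$ remain carried by $[a,b+s]$ after $s$ steps. Hence the existing gaps shrink by at most $\lambda_0$, however long the move lasts.

*Merging.* Adjacent entries $T_i,T_{i+1}$ can be replaced by $T_i+T_{i+1}$. To do so, focus $(\Psi_i+\Psi_{i+1})\mathcal W$.

*Splitting.* If $T_i\ne0$, there is a nonzero linear functional $\varphi$, vanishing on $\ker T_i$, such that for any $\mu\in M$ we can make the replacement

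$$T_i\ \longrightarrow\ (T_i-\mu\varphi,\ \mu\varphi). \tag{7}$$

To prove this, let $a$ be the left end of $I_i$. Begin with a gain that holds the packet for a long time $\tau$, ending at time $t_1$. In this argument, the constants in $O(1)$ do not depend on $\tau$, $\Delta$ or $\mu$.

The packet visits a cell during the first $2\nu$ steps, namely a minimal point of the support of a nonzero member. Let $k_0$ be the row of this cell. Let $c$ be the last cell of that row visited by the packet before time $t_1$.

Write $y_v$ for the output generated by $\Psi_iv$. Choose a row vector $f$ for which $\varphi(v)=fy_v(c)$ is not identically zero, and add $u_*(0)f$ to $K(c)$. The responses with $\varphi(v)=0$ do not change.

Fix $v_0$ with $\varphi(v_0)=1$. Its output at $c+e_1$ is now $y_*(e_1)\ne0$. No response from $\ker\varphi$ visits the later cells of this row. Choose the gains there successively so that $y_{v_0}$ remains nonzero up to column
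$$a_1=a+\lambda_0+\nu+1.$$
At each cell, one of the two inputs $0$ and $u_*(0)$ achieves this.

Regard the gain as fixed on $\{h<a_1,\ |c|<t_1\}$. Write the remainder of $\Psi_iv_0$ after this set as $g'+g$, where $g'$ lies in $h<a_1$ and $g$ lies in $h\ge a_1$. Then $g'$ is a state at time $t_1$. The rows below $k_0$ were not disturbed, so $g$ is supported in
$$a_1\le h<a_1+\nu,\qquad k\ge k_0 .$$
Moreover, $g(a_1,k_0)\ne0$. Therefore $\operatorname{cone}(g)=(a_1,k_0)+\mathbb N_0^2$, and no response from $\ker\varphi$ visits this quadrant before time $t_1$.

By Lemma 4, choose a source $g_\mu$ of charge $\mu$ in $(a_1,k_0)+[0,\nu)^2$. The signal

$$W_2(g-g_\mu)/q_2+W_1g_\mu/q_1$$

solves $Hw=g$ and is supported in the quadrant. Its first term occupies at most $2\nu$ columns, and its second at most $2\nu$ rows. Restrict its input to times less than $t_1-2\nu$, and realize that input by Lemma 5.

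At time $t_1$, the state generated by $g$ is a sum of two states. The first lies at positions $a+O(1)$, as do $g'$ and the states generated by $\ker\varphi$. The second lies at positions $a+\tau+O(1)$ and has charge $\mu$. By linearity and conservation of charge, the two groups have the charge maps in (7). Their distance exceeds $\Delta$ for large $\tau$. One further focusing of every packet, of bounded duration, restores the width $\omega$ and the kernel conditions. This proves (7).

*Sorting.* Take $\mu=T_iv_0$ in (7). Then $T_i-\mu\varphi$ has smaller rank than $T_i$. Repeating this gives a list of at most $\kappa$ entries, each of rank one.

For an entry $\mu\varphi$ of rank one, the functional in (7) must be proportional to $\varphi$. So this entry can be split into $(\mu'\varphi,\mu''\varphi)$ whenever $\mu'+\mu''=\mu$. Split every entry into $(\Pi_2\mu\,\varphi,\ \Pi_1\mu\,\varphi)$, and delete the zero entries.

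Now consider adjacent entries $(\mu_1\varphi,\mu_2\psi)$ with $0\neq\mu_j\in\Pi_jM$. By rescaling $\mu_2$ and $\psi$, assume $\varphi+\psi\ne0$. A split followed by a merge transfers an arbitrary charge from a rank-one entry to either neighbour. Three transfers exchange the two entries, as in the usual exchange of two variables by three shears:

$$
\begin{aligned}
(\mu_1\varphi,\ \mu_2\psi)&\to\big((\mu_1-\mu_2)\varphi,\ \mu_2(\varphi+\psi)\big)\\
&\to\big((\mu_2-\mu_1)\psi,\ \mu_1(\varphi+\psi)\big)\to(\mu_2\psi,\ \mu_1\varphi).
\end{aligned}
$$

Move all entries with values in $\Pi_2M$ to the left, and merge each of the two groups. The entries always sum to $T$, so the final list is $(\Pi_2T,\Pi_1T)$. The number of moves is bounded in terms of $\kappa$, and the initial $\Delta$ was arbitrary. This proves the claim.

**Part c: contraction.** Fix a configuration from Part b with $\Delta>2\lambda_0$. Let $\tau_1$ be its duration, and put $\sigma_0=\omega+\tau_1+\lambda_0$. For large $\ell$, apply the following cycle to the states carried by the intervals $[0,\omega)+i\ell$.

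1. Apply the fixed configuration to each interval.
2. For $\ell-2\sigma_0$ steps, hold each left packet and run each right packet.
3. For each $i$, focus all states carried by $[i\ell-3\sigma_0,\ i\ell+\sigma_0]$, using a gain and a duration independent of $\ell$.

In step 2, different packets visit different cells. The interval in step 3 contains the left packet from interval $i$ and the right packet from interval $i-1$. The cycle lasts $\ell+\sigma_1+\sigma_2$ steps and ends on the intervals $[0,\omega)+i\ell+\sigma_1$, for integers $\sigma_1,\sigma_2$ independent of $\ell$.

Let $\mu_i$ be the charge of the state in interval $i$, after the first cell of that interval has been translated to the origin. Conservation of charge gives the values after one cycle:

$$\mu_i'=z_1^{-\sigma_1}z_2^{-\sigma_2}\big(z_2^{-\ell}\Pi_2\mu_i+z_1^{-\ell}\Pi_1\mu_{i-1}\big). \tag{8}$$

By Lemma 4, $\sup_i\|\mu_i'\|\le\frac12\sup_i\|\mu_i\|$ for all large $\ell$. Step 1 annihilates neutral states. Hence the supremum norm of the state after a cycle is at most a fixed multiple of $\sup_i\|\mu_i\|$.

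Choose such an $\ell$ in Part a. The gathering map is bounded in the supremum norm, since it is periodic and lasts finitely many steps. Follow it by enough cycles that the whole map, of duration $L$, has norm at most $1/2$.

Extend the gain by $K(h,k+L)=K(h,k)$. It is also invariant under a shift $(\ell',-\ell')$, so it has period $\ell'L$ in each coordinate. Thus the closed-loop responses of (4) to point sources decay exponentially, uniformly in the location of the source.

**Part d: return to the Roesser model.** The PBH matrices have full rank on a closed bidisc of some radius $\varrho>1$. This bidisc is the maximal ideal space of the Banach algebra of power series with $\sum_c|f(c)|\varrho^{|c|}<\infty$. Gelfand's theorem and Cramer's rule give matrices over this algebra, which may be taken real, such that

$$(I-ZA)X-ZBU=I,\qquad X'(I-ZA)+Y'C=I. \tag{9}$$

Apply the gain from Part c to (1), with a point source $g$. The first identity gives $y-CXg=G(u-Ug)$. Together with the second, this yields

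$$Dy=Nu+(DCX-NU)g,\qquad x=X'(ZBu+g)+Y'y. \tag{10}$$

The forcing term in the first equation decays exponentially. By Part c and superposition, so do $y$ and $u=Ky$. The second equation then gives exponential decay of $x$. All bounds are independent of the location of $g$, so 1) holds. ∎

The same construction characterizes deadbeat control.

**Theorem 2.** Suppose that $C_1B_1\ne0$ and $C_2B_2\ne0$. System (1) has a periodic deadbeat gain if and only if it has a pulse and no singular point in $\mathbb C^2$. In particular, for $m,p\ge2$ and any $n_1,n_2$, a generic plant has such a gain.

*Proof.* Suppose that there is a pulse and no singular point. We can then take $q_1=q_2=1$ in (5), so $M=0$. The last focusing in Part a annihilates every state. Repeat that gain periodically. The matrices in (9) can be chosen polynomial, and (10) shows that the gain is deadbeat.

Conversely, a periodic deadbeat gain has every positive rate. Lemma 2 therefore excludes singular points. Choose $b$ with $C_1B_1b\neq0$ and $C_2B_2b\ne0$, and add $b$ to the closed-loop input at the origin. The resulting input and output form a pulse.

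For the last assertion, fix $z$ off the axes. The pairs $(A,B)$ for which $(Z^{-1}-A\ \ B)$ loses rank form a variety of codimension $m+1\ge3$. Their union over the two parameters $z_1,z_2$ lies in a proper algebraic subset. The same argument applies to $(A,C)$, and Lemma 1 supplies the remaining conditions. ∎

**Remark 1.** Assumption 1 cannot simply be omitted from Theorem 1. Take $C=I$, $x_1=(\xi,\chi)$ and $x_2=\eta$, with

$$\xi(h+1,k)=\eta(h,k)+\chi(h,k),\qquad \chi(h+1,k)=u(h,k),\qquad \eta(h,k+1)=2\xi(h,k).$$

This plant has no singular point. Start from $\xi(0,0)=1$, with all other boundary data zero. For any gain, induction shows that $x=0$ for $k\ge h+2$, and that $x_1=0$ for $k=h+1$. Hence $\xi(j,j)=2^j$.

### A. Comparison with the Previous Literature

Condition 3) of Theorem 1 is the condition for dynamic stabilization [4]–[6]. The following examples show that neither constant gains nor the LMIs of [1] reach it.

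**Example 1.** Let $n_1=n_2=m=p=1$ and

$$A=\begin{pmatrix}2&3/2\\3/2&-2\end{pmatrix},\qquad B=C^T=\begin{pmatrix}1\\1\end{pmatrix}.$$

A constant stabilizing gain would need both $|2+K|<1$ and $|K-2|<1$, which is impossible. Lemma 1 applies, since $C\operatorname{adj}(A)B=-3$. The only singular point is $(2,-2/7)$. Hence a periodic scalar gain stabilizes this plant.

**Example 2.** Let $n_1=1$, $n_2=2$, $C=I$ and

$$A=\begin{pmatrix}0&-16&0\\-1/8&0&1\\0&0&0\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\\1\end{pmatrix}.$$

Lemma 1 applies, and the singular points are $\pm(2,1/4)$. By Theorem 1, a periodic gain attains some $(\rho,\gamma)$ with $\rho<1$ on every region.

Fix any $\rho<1$ and any $\gamma$. For the weights of Definition 2, the design conditions of [1, Theorem 3] include

$$\begin{pmatrix}-Q&(AQ+BL)^T\\AQ+BL&-Q^+\end{pmatrix}<0,\qquad Q(h,k)<\gamma^{-1}\rho^{2(h+k)}I,\qquad Q(0,0)\ge I.$$

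Here $Q=\operatorname{diag}(Q_1,Q_2)>0$ and $Q^+=\operatorname{diag}(Q_1(h+1,k),Q_2(h,k+1))$.

Suppose that these hold on $[0,J]^2$, and sum the first inequality over $0\le h,k<J$. By telescoping, $\sum Q^+\le\sum Q$ for large $J$. The constant gain $K=(\sum L)(\sum Q)^{-1}$ then makes $A+BK$ a strict contraction in a block-diagonal quadratic norm. Thus
$$\det(I-Z(A+BK))=a(z_2)-z_1b(z_2)$$
has no zero in the closed unit bidisc.

It follows that $f=b/a$ maps the unit disc into itself. The determinant vanishes at both singular points, so $f(\pm1/4)=\pm1/2$. The odd part of $f$ contradicts Schwarz's lemma. The LMIs are therefore infeasible on all large squares.

## IV. Finite-Region Stabilization

We now determine how fast the trajectory domain can shrink.

**Theorem 3.** Let Assumption 1 hold, and let $\rho_*$ be given by (2).

1. If $\rho>\rho_*$, there are $\gamma\in(0,1)$ and one periodic output gain that attains $(\rho,\gamma)$ on every region.
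2. If $\rho<\rho_*$, then for each $\gamma$ no gain attains $(\rho,\gamma)$ on any sufficiently large square region.

*Proof.* The plant $(A/\rho,B/\rho,C)$ also satisfies Assumption 1. If $\rho>\rho_*$, it has no singular point in the closed unit bidisc. Theorem 1 gives a periodic gain, which has a rate less than $\rho$ for the original plant. This proves 1). Statement 2) is Lemma 2. ∎

The plants in [1] may have coefficients that vary over the grid. For that class no exact test exists, even if the coefficients are periodic.

**Theorem 4.** No algorithm decides, for periodic integer matrices $A(h,k)$, $B(h,k)$ and $C=I$, whether there is $\gamma$ such that $(1,\gamma)$ can be attained on every region. Moreover, for some such plant, one gain attains a fixed $(1,\gamma)$ on every region, but no periodic gain does so for any $\gamma$.

*Proof.* Berger [15] proved that it is undecidable whether a finite set of square tiles with coloured edges tiles the plane with matching colours. He also gave a set that tiles the plane but has no periodic tiling. Given a tile set with integer colours, we build a plant from identical square blocks, indexed by $(i,j)$.

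*The circuit in one block.* A signal $\xi$ passes unchanged along each row of blocks, and a signal $\eta$ along each column of blocks. For each tile $t$, four scalar gains $a_t,b_t,a_t',b_t'$ act on $\xi$, $\eta$, $\xi+b_t\eta$ and $\eta+a_t\xi$, respectively. Form the *defects*

$$a'_t(\xi+b_t\eta)-a_t\xi-b_t\eta,\qquad b'_t(\eta+a_t\xi)-a_t\xi-b_t\eta,\qquad \sum_ta_t\xi-\xi. \tag{11}$$

The block sends $\sum_t\operatorname{right}(t)a_t\xi$ to its right neighbour. Let $\chi$ be $\sum_t\operatorname{left}(t)a_t\xi$ minus the signal received from the left. With two more gains $s,s'$, form the defects

$$s(\chi+\eta)-s'\eta,\qquad s'\eta-\eta. \tag{12}$$

Treat the upper and lower colours symmetrically, using $b_t\eta$ and exchanging $\xi$ with $\eta$.

Each defect is added to its own running sum along the row of blocks, and to its own running sum along the column of blocks. There are two exceptions. The second defect in (12) is summed only along the row, and its symmetric counterpart only along the column.

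*Realization as a Roesser plant.* In the coordinates of a block, carry the internal signals from $(l,l)$ through $(l+1,l)$ to $(l+1,l+1)$. To apply a gain, take $l\equiv1 \pmod 3$ and send its scalar argument alone to the cell $(l,l+1)$. At that cell $A=0$, and $B$ passes the input on to $(l+1,l+1)$. At all other cells $B=0$.

Signals between blocks travel on rows and columns whose indices are divisible by $3$, and join corresponding diagonal cells. All unused components are discarded. State feedback for this plant thus amounts to a free choice of the scalar gains in each block.

*A tiling gives a bound.* Given a tiling, set the four gains of the selected tile to $1$, and those of the other tiles to $0$. Take $s=s'=1$, except in the first column of blocks, where $s=s'=0$. Proceed symmetrically for rows.

For arbitrary boundary data, only the two exceptional defects can be nonzero. Each running sum receives at most one nonzero term. Hence some $(1,\gamma)$ is attained on every region.

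*A bound gives a tiling.* Suppose that $(1,\gamma)$ is attained on a region containing $J\times J$ blocks and their outgoing signals. Excite only $\xi$ and $\eta$. Each defect in block $(i,j)$ has the form $e_{ij}\xi_j+e'_{ij}\eta_i$. The bounds on the running sums imply

$$\sum_je_{ij}^2\le1/\gamma,\qquad \sum_i(e'_{ij})^2\le1/\gamma. \tag{13}$$

For a fixed small $\epsilon$, only $O(J)$ blocks have a defect coefficient exceeding $\epsilon$ in modulus. As $J\to\infty$, there are therefore arbitrarily large squares containing no such block.

In such a square, (11) puts each pair $(a_t,b_t)$ within $2\sqrt\epsilon$ of $(0,0)$ or $(1,1)$, coordinatewise. It also selects exactly one tile per block. By (12) and its counterpart, neighbouring colours match. Arbitrarily large squares can thus be tiled, and compactness gives a tiling of the plane.

Finally, suppose that one periodic gain works on all regions. By (13), the defect coefficients vanish for $i,j\geq1$, and we obtain a periodic tiling. Berger's aperiodic set proves the last assertion. ∎

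## V. Conclusions

For constant Roesser plants satisfying the generic Assumption 1, periodic static output feedback stabilizes exactly the plants that a dynamic compensator stabilizes. The singular points of the PBH matrices then determine the threshold rate for finite-region stabilization. For plants with periodic coefficients, the existence of a bound valid on all regions is undecidable.

Theorems 1–3 are existence results. The construction may produce very long periods, large gains and a small $\gamma$, and it does not meet a prescribed overshoot. The critical case $\rho=\rho_*$ and the constant plants that violate Assumption 1 remain open.
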